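# Security Investments in Tree-Like Networks Need Not Be Determined by the Local Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Local mean field analysis studies a large sparse network through the random tree that describes its neighborhoods. We ask whether this tree also determines what agents do when each responds to its own risk. We work in the security game of Lelarge and Bolot, with identical risk-neutral agents on a known undirected graph.

We prove three results. First, suppose that contagion is uncertain, that protection lowers its probability, that direct losses are rare enough, and that the price of protection lies in an explicit range. Under strong protection, this range contains every positive price below the loss. We construct two sequences of bounded-degree graphs with the same limit tree, such that *every* equilibrium of one costs more per agent, by a fixed amount, than *every* equilibrium of the other. This includes mixed equilibria and all profiles with small constant average regret. Second, on these graphs the local mean field equation has no solution, even approximately, and reaching an approximate equilibrium requires communication over a distance of order $\log n$. Third, under weak protection with a positive residual risk, local approximate equilibria always exist at bounded degree. Our limit tree is specially constructed, and the negative results do not cover Erdős–Rényi graphs.

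**Keywords:** Security, Game Theory, Epidemics, Local weak convergence, Mean field, Local algorithms.

## 1. Introduction

The risk that a computer is infected depends on the security decisions of many others, which in turn depend on their own risks. A theory of security investment therefore needs a tractable description of a large network. Lelarge and Bolot [15] proposed the Local Mean Field (LMF), in which the network is replaced by the tree seen from a typical agent. This paper asks whether that replacement preserves the outcome of the game.

The game of [15] is defined on an arbitrary graph, with a separate risk for each agent. It is solved there for agents who do not use their position, so that decisions are independent and identically distributed. Later work keeps a population-level description [11, 14]. When agents do use their position, one has to pass to the limit in a fixed point problem with one unknown per vertex. This has been done for particular linear-quadratic games [13], under a contraction condition [18], and for classes of potential games [19]. Local dynamics run for a bounded time also pass to the limit [12].

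One cannot expect the tree to describe all equilibria, because some of them may use global features such as a bipartition. Optima can also be out of reach of local rules [7], as can exact pure equilibria [10]. These obstacles leave room for the LMF to describe *some* approximate mixed equilibrium of every network. Abstract games and coloring rules without measurable approximate solutions have been studied in [3, 8, 21]. Those works concern measurability on infinite spaces, and do not compare finite networks with the same limit.

We show that the LMF can miss every equilibrium. Under strong protection, with contagion probability $q<1$, price $c$ and rare direct losses, we construct two sequences of networks with the same limit tree. Every equilibrium costs about $qc$ per agent in the first, and almost nothing in the second. The gap persists if a small constant fraction of the agents behave arbitrarily, so it is not the effect of a boundary or of a few pivotal agents. To our knowledge, no such pair was known for any class of network games.

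The construction uses several existing ideas. Maps whose approximate fixed points are pushed along a long path come from Lin and Sternfeld [16] and from Hirsch, Papadimitriou and Vavasis [9]. Rubinstein [20] ran such a path through the words of a locally decodable code. Our words are those of the long code [4], and we use players as gates, as in [6]. The new steps are to hide the end of the path from a bounded-degree tree limit, and to obtain directed gates from an undirected epidemic among identical agents.

Section 2 defines the game and its local description. Section 3 proves the separation for networks of threshold gates. Section 4 transfers it to security investments and treats weak protection. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. The security game and its local description

### 2.1 Epidemic model

We use the model of [15]. The agents are the $n$ vertices of an undirected graph. Each is in state $S$ if it invests in protection, and in state $N$ otherwise.

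An agent suffers a direct loss with probability $p^-$ in state $S$ and $p^+\ge p^-$ in state $N$. For each ordered pair of neighbors $(j,i)$, the arc from $j$ to $i$ is open with probability $q^-$ if $i$ is in state $S$, and $q^+\ge q^-$ otherwise. These events are independent given the states. An agent is infected if it can be reached from a direct loss along open arcs.

Protection is *strong* if $p^-=q^-=0$, and *weak* if $q^-=q^+$.

### 2.2 Economic model

Agents are risk neutral. Infection costs $1$ and protection costs $c\in(0,1)$. In a profile $u\in[0,1]^n$, agent $i$ chooses $N$ with probability $u_i$, independently of the others.

Let $p_i^N$ and $p_i^S$ be its probabilities of infection under its two choices, and let $b_i=p_i^N-p_i^S$ be its benefit from investing. Its regret and the social cost per agent are
$$
R_i=u_i(b_i-c)^+ +(1-u_i)(c-b_i)^+,\qquad
C(u)=\frac1n\sum_i\big(u_ip_i^N+(1-u_i)(c+p_i^S)\big).
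$$
We call $u$ an *$\varepsilon$-equilibrium* if $\frac1n\sum_iR_i\le\varepsilon$. This notion is close to the weak approximate equilibria of [2].

Mixed Nash equilibria, which always exist, are $0$-equilibria. If agents have independent private costs $c_i$ with $\mathbb E|c_i-c|\le\varepsilon$, then every Bayesian equilibrium gives an $\varepsilon$-equilibrium, because $R_i\le\mathbb E|c_i-c|$.

### 2.3 Local limits and local rules

Random graphs *converge locally* to a random rooted graph $(\mathcal T,o)$ if, for each $r$, the empirical distribution of their balls of radius $r$ converges in probability to the law of the $r$-ball around $o$ [5].

Consider two sequences of random graphs with uniformly bounded degrees, indexed by the same infinite set of sizes $n$. We call them *twins* if:

- they converge locally to the same random tree;
- for some $a>0$, the laws of their balls of radius $a\log n$ around a uniform vertex are at total variation distance $o(1)$.

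The same definition applies to directed graphs with finitely many vertex types.

Give each vertex an independent uniform random seed. A *rule of radius $r$* computes $u_i$ from the isomorphism class of the $r$-ball around $i$, with its seeds. The rule may depend on $n$ and on the law of the graph. This covers any protocol with $r$ rounds of communication between neighbors.

On the limit, an *LMF profile* is given by $u_i=\phi(\mathcal T,i,\text{seeds})$, where $\phi$ is measurable and invariant under isomorphisms. It may depend on the whole infinite tree. It *solves the LMF equation* if $R_o=0$ almost surely.

## 3. Hidden information in threshold networks

### 3.1 Equations on hidden labels

Fix an integer $T\ge10$ and a bit $\beta\in\{0,1\}$. A *label* is a pair $\omega=(\xi,\xi')$ of strings in $\{-1,1\}^{\{0,\dots,T\}}$. We regard it as a word with $T+1$ sites over a four-letter alphabet. Let $\Omega$ be the set of labels with the uniform measure, let $\|\cdot\|$ be the $L^2$ norm, and put $\chi_t(\omega)=\xi_t$.

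A Markov kernel $P$ acts on functions by $Px(\omega)=\sum_{\omega'}P(\omega,\omega')x(\omega')$. We allow the following doubly stochastic kernels.

1. *Product kernels* apply a fixed rational doubly stochastic $4\times4$ matrix independently at each site.
2. The *shift* $W$ deletes the first letter and appends a uniform one. Its transpose $W^*$ deletes the last letter and prepends a uniform one.
3. The kernel $K_\beta$ is the identity if $\beta=0$. If $\beta=1$, it redraws all sites $t>T/2$.

Write $[y]=\min(1,\max(0,y))$. A *system* is a finite list of equations in unknown functions $X_0,\dots,X_h:\Omega\to[0,1]$. The first equation is $X_0=(1+\chi_0)/2$. Each other one has the form
$$
X_k=[A_k]\quad\text{or}\quad X_k=1-[A_k],\qquad
A_k=\theta_k+\sum_{e\in E_k} w_eP_eX_{j(e)},\tag{1}
$$
with weights $w_e>0$ and allowed kernels $P_e$. The list and its coefficients do not depend on $T$ or $\beta$. A *$\delta$-solution* satisfies every equation within $\delta$ in norm.

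**Proposition 1.** *For every $\eta>0$ there are a system and a $\delta>0$ such that, for all $T\ge10$ and both values of $\beta$, every $\delta$-solution satisfies $\|X_h-\beta\|\le\eta$.*

The system pushes one unknown function along the polygonal path $\chi_0,\chi_1,\dots,\chi_T$. The function can come to rest only near the far end, where $K_0$ and $K_1$ act differently. See Appendix A.1.

### 3.2 Sparse threshold networks

A *threshold network* is a directed multigraph whose vertices, called gates, each have a sign and a threshold $\theta_i$. Given values $x_i\in[0,1]$, let $I_i=\sum_{j\to i}x_j$. A positive gate is *correct* if
$$
I_i\ge\theta_i+1\ \Rightarrow\ x_i=1,\qquad I_i\le\theta_i-1\ \Rightarrow\ x_i=0.
$$
For a negative gate the two conclusions are exchanged. Some gates are designated as outputs.

**Proposition 2.** *For every $\eta>0$ there are an $\varepsilon>0$ and twin sequences of threshold networks $\mathcal N_0,\mathcal N_1$, whose outputs form a fixed positive fraction of the gates, with the following property. In every realization of $\mathcal N_\beta$, if at most an $\varepsilon$-fraction of the gates are incorrect, then the average of $|x_i-\beta|$ over the outputs is at most $\eta$.*

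To prove this, we give each gate a hidden label and replace the kernels by boundedly many random matchings. The only visible part of a label is $\xi_0$. A ball of radius $T/4$ then contains no information about the sites on which $K_\beta$ acts. See Appendix A.2.

**Remark 1.** Let gate $i$ be a player who earns $\pm(I_i-\theta_i)$ from action $1$ and nothing from action $0$. All gates are correct in a mixed Nash equilibrium. Proposition 2 therefore gives a separation for two-action games with linear interactions.

## 4. The deployment of security in tree-like networks

### 4.1 Case 1: Protection that lowers contagion

Let $0\le q^-<q^+<1$, and define
$$
B(\lambda,z)=e^{-q^-\lambda}(1-q^-z)-e^{-q^+\lambda}(1-q^+z).
$$
As $p^+\to0$, this is the benefit of an agent with $\lambda/p^+$ unprotected pendant neighbors and one further neighbor that is infected with probability $z$.

Call $c$ *admissible* if some $\lambda_c>0$ satisfies
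$$
B(\lambda_c,0)=c,\qquad \partial_\lambda B(\lambda_c,0)>0,\qquad (q^+-q^-)(1-e^{-q^+\lambda_c})<c.\tag{2}
$$
If $q^-=0$, every $c\in(0,1)$ is admissible. In general every sufficiently small $c$ is admissible, as one sees by expanding at $\lambda=0$. Put
$$
C_0=q^+(1-e^{-q^+\lambda_c}),\qquad C_1=q^+(1-e^{-q^-\lambda_c}),
$$
so that $C_0-C_1=q^+c$.

**Theorem 1.** *Let $0\le q^-<q^+<1$, let $c$ be admissible, and let $0<\eta\le q^+c/4$. For every sufficiently small $p^+>0$ and every $p^-\in[0,p^+]$, there are an $\varepsilon>0$ and twin sequences of undirected graphs $G_0^{(n)},G_1^{(n)}$ such that, in every realization, every $\varepsilon$-equilibrium $u$ of $G_\beta^{(n)}$ satisfies*
$$
|C(u)-C_\beta|\le\eta .
$$

The graphs depend on the parameters, and $\varepsilon$ does not depend on $n$. Choosing typical realizations gives two deterministic sequences with the same limit tree.

Under strong protection, $C_1=0$ and $C_0=q^+c$. No Nash equilibrium then costs more than $c$ per agent on any graph, so the gap $C_0-C_1$ is within a factor $q^+$ of the largest possible.

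**Corollary 1.** *For the graphs constructed in Theorem 1, there are $a',\varepsilon'>0$ such that:*

1. *For large $n$, every rule of radius at most $a'\log n$ has expected average regret at least $\varepsilon'$ on both $G_0^{(n)}$ and $G_1^{(n)}$.*
2. *Every LMF profile on the limit tree has $\mathbb E R_o\ge\varepsilon'$. In particular, the LMF equation has no solution.*

The proofs are in Appendices A.4 and A.5.

### 4.2 Directed gates from an undirected epidemic

Infection crosses an edge in both directions, so an agent used as a gate is disturbed by the agents it is meant to control. We make the backward influence weaker by placing part of each agent's risk on its input side.

Fix a small $\sigma>0$ and put $z=1-e^{-q^+\sigma}$. By (2) and the implicit function theorem, there is a $\lambda$, tending to $\lambda_c$ as $\sigma\to0$, such that
$$
B(\lambda,z)=c,\quad \partial_\lambda B(\lambda,0)>0,\quad\partial_\lambda B(\lambda,z)>0,\quad
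(q^+-q^-)(1-e^{-q^+\lambda}+2\sigma)<c.\tag{3}
$$
Define
$$
\kappa=\frac{\partial_\lambda B(\lambda,z)}{\partial_\lambda B(\lambda,0)}\cdot\frac{B(\lambda,0)}{B(\lambda,z)}.
$$
Since $q^+e^{-q^+\lambda}>q^-e^{-q^-\lambda}$, the function $B$ increases with $z$, while $\partial_\lambda B$ decreases with $z$. Hence $0<\kappa<1$.

A *source of intensity $\nu$* at a vertex consists of $\lfloor\nu/p^+\rfloor$ pendant leaves. Take a loopless directed multigraph with arc weights $w_e>0$ and node thresholds $\theta_i$, and a large integer $L$. We build an undirected graph as follows.

- Each node $i$ becomes a *cell* with two adjacent vertices. Its *hub* has a source of intensity $\lambda_i$, and its *inlet* has a source of intensity $\sigma$.
- For an arc $e=(j\to i)$, write $w_e=(q^+)^{k_e}\exp(-q^+\nu_e)$, with $k_e\in\mathbb Z$ and $\nu_e\ge0$ minimal. Join the hub of $j$ to the inlet of $i$ by a *wire*. This is a path with $L+k_e$ new vertices, each with a source of intensity $\nu_e/(L+k_e)$.

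**Proposition 3.** *Fix $\sigma$ satisfying (3), a degree bound, finite sets of weights and thresholds, and $m,\delta>0$. Take $L$ large enough, then $p^+$ small enough, and then $\varepsilon$ small enough. There are intensities $\lambda_i$, depending only on $\theta_i$ and the weighted arcs at $i$ and tending to $\lambda$ as $L\to\infty$, with the following properties.*

*(a) In every profile, every agent other than a hub has benefit at most $c-c'$, for a constant $c'>0$.*

*(b) Suppose that at most an $\varepsilon$-fraction of the nodes have a cycle in their undirected $2$-ball. For every $\varepsilon$-equilibrium $u$, there are $x_i\in[0,1]$, each within $\delta$ of the value of $u$ at hub $i$, such that all but a $\delta$-fraction of the nodes satisfy*
$$
Y_i\ge\theta_i+m\Rightarrow x_i=0,\qquad Y_i\le\theta_i-m\Rightarrow x_i=1,\tag{4}
$$
*where*
$$
Y_i=\sum_{j\to i}w_{ji}x_j+\kappa\sum_{i\to k}w_{ik}x_k .
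$$

See Appendix A.3. Because $\kappa<1$, a cell can control an outgoing arc slightly heavier than its incoming one. A chain of cells thus amplifies a signal, and this allows us to simulate threshold networks of any bounded degree.

**Remark 2.** A directed cycle of seven cells, with weights $1$ and thresholds $(1+\kappa)/2$, has no pure equilibrium, since each cell must invert its predecessor. By contrast, pure equilibria always exist in the inoculation game with certain contagion [1].

### 4.3 Case 2: Weak protection

The assumption $q^-<q^+$ cannot be dropped from Theorem 1.

**Proposition 4.** *Let $q^-=q^+$ and $p^->0$. For every local limit of bounded-degree graphs and every $\varepsilon>0$, there is a deterministic rule of finite radius with the following property. On every bounded-degree sequence with that limit, it gives a pure $\varepsilon$-equilibrium with probability tending to one. Its social cost converges in probability to a value that does not depend on the sequence.*

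The proof, in Appendix A.6, is the usual monotone iteration for strategic complements.

## 5. Discussion

The phenomenon differs from the tipping described in [15]. With tipping, one network has both a good and a bad equilibrium, and a temporary intervention can move it from one to the other. In Theorem 1, all equilibria of a network have essentially the same cost. That cost is fixed by the topology, but it cannot be inferred from the statistics of bounded neighborhoods.

The result also adds to the effects of quality observed in [15]. Weak protection with a residual risk always admits a local description. If protection lowers the probability of contagion by any amount, that description can fail, for suitable prices and sufficiently rare direct losses.

The formulas of [15] for agents who ignore their position are unaffected. Our limit is a branching tree with hidden types, and not the single-type Galton–Watson tree of a configuration model. Our constant $\varepsilon$ is also very small. We do not know whether informed agents on an Erdős–Rényi graph always have a local approximate equilibrium. Corollary 1 shows that a proof would have to use more than local convergence to a tree.

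## Appendix

### A.1 Proof of Proposition 1

Identify the span $\mathcal H$ of the orthonormal functions $\chi_0,\dots,\chi_T$ with the sequences in $\ell_2(\mathbb Z)$ supported on $\{0,\dots,T\}$. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $\mathcal H$.

**Step 1: a map whose approximate fixed points lie near the far end.** For real $s$, define $\Gamma(s)\in\ell_2(\mathbb Z)$ by $\Gamma(s)_t=(1-|s-t|)^+$. We have $\|\Gamma(s)\|\ge1/\sqrt2$, and $\Gamma(s)\perp\Gamma(s')$ whenever $|s-s'|\ge2$.

Let $d(a)$ be the distance from $a$ to the curve $\Gamma$. When $d(a)<1/10$, put
$$
s(a)=\frac{\sum_t t\,(a_t-1/10)^+}{\sum_t(a_t-1/10)^+}.
$$
If $\|a-\Gamma(s)\|<1/10$, the denominator is positive and only indices with $|t-s|<1$ contribute. Thus $s(a)$ is continuous and $|s(a)-s|<1$.

Choose continuous functions $\psi$, with values in $[-3,3]$, and $\mu$, with values in $[0,1]$, such that:

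- $\psi=3$ on $[0,1/30]$ and $\psi=-3$ on $[2/30,\infty)$;
- $\mu=1$ on $[0,2/30]$ and $\mu=0$ on $[1/10,\infty)$.

Define the continuous map
$$
\Theta(a)=\mu(d(a))\,\Gamma\big(s(a)+\psi(d(a))\big),
$$
with $\Theta(a)=0$ when $d(a)\ge1/10$. For $a\in\mathcal H$, let
$$
\Phi(a)=\sum_{t=0}^T\Theta_t(a)\chi_t+\Big(1-\sum_{t=0}^T\Theta_t(a)\Big)\chi_0 .
$$
This is a convex combination of the $\chi_t$, so as a function on $\Omega$ it takes values in $[-1,1]$. We claim that, for $a\in\mathcal H$,
$$
\|a-\Phi(a)\|\le\tfrac1{30}\quad\Longrightarrow\quad\sum_{t>T/2}a_t^2>\tfrac13.\tag{5}
$$

Assume the hypothesis. If $d(a)\ge1/10$, then $\Phi(a)=\Gamma(0)$ and so $d(a)\le1/30$, a contradiction. Hence $\|a-\Gamma(s)\|<1/10$ for some $s$. It follows that $\|\Phi(a)-\Gamma(s)\|<1/\sqrt2$, so $\Phi(a)$ is not orthogonal to $\Gamma(s)$.

Suppose that $s\le T-4$. Write $\mu,\psi$ for their values at $d(a)$, and put $s'=s(a)+\psi<T$. Then
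$$
\Phi(a)=\mu\,\Gamma(\max(s',0))+(1-\mu)\Gamma(0).
$$
There are two cases.

- If $\mu=1$ or $s'\le0$, then $\Phi(a)$ lies on the curve. So $d(a)\le1/30$, which gives $\mu=1$ and $\psi=3$. Since $s(a)\ge0$, we get $\Phi(a)=\Gamma(s')$ with $s'>s+2$.
- If $\mu<1$ and $s'>0$, then $\psi=-3$. So $0<s'<s-2$.

In both cases $\Phi(a)\perp\Gamma(s)$, a contradiction. Therefore $s>T-4$, and $\Gamma(s)$ is supported on indices $t>T/2$. Since $(1/\sqrt2-1/10)^2>1/3$, this proves (5).

**Step 2: polynomial approximation, uniformly in $T$.** We first show that $\Theta_t(a)$ depends only on the window $v=(a_{t-7},\dots,a_{t+7})$ and on $\|a\|^2$.

Suppose that $\Theta_t(a)\ne0$, and let $\Gamma(s)$ be a nearest point of the curve. Then $|s-t|<5$, and hence $|v|>1/2$. Let $a'$ have the same window and norm as $a$. The two vectors are at equal distances from $\Gamma(r)$ whenever $|r-t|\le7$. All other points of the curve are at distance at least $1$ from $\Gamma(s)$, so they are nearest to neither vector. Thus $d(a')=d(a)$. The coordinates exceeding $1/10$ also agree, so $\Theta_t(a')=\Theta_t(a)$.

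By translation invariance, on the unit ball we can therefore write
$$
\Theta_t(a)=\varphi(v,\|a\|^2)
$$
for a single function $\varphi$ on the compact set $\{(v,y):|v|^2\le y\le1\}$. It vanishes for $|v|\le1/2$. It is continuous, as one sees by placing $\sqrt{y-|v|^2}$ in one coordinate outside the window.

Write $\varphi=\sum_jv_jg_j$, where the functions $g_j=v_j\varphi/|v|^2$ are continuous. Replace each $g_j$ by a polynomial that is uniformly within $\zeta$ of it. This changes the vector $\Theta(a)$ by at most $15\zeta$ in $\ell_2$.

The same argument applies to $\sqrt\varphi$, and $\sum_{t=0}^T\Theta_t$ is the squared norm of $(\sqrt{\Theta_t})_{0\le t\le T}$. So on the unit ball of $\mathcal H$, the map $\Phi$ is approximated to any accuracy, uniformly in $T$, by a fixed expression. This expression is built from $a$ and $\chi_0$ using linear combinations, truncated shifts, coordinatewise products and multiplication by squared norms.

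**Step 3: implementation by kernels.** On $\mathcal H$, the kernels $W$ and $W^*$ are the two truncated shifts.

For rational $\rho\in[0,1]$, let $Q_\rho$ be the product kernel that redraws $\xi'$, and that keeps each $\xi_t$ with probability $\rho$ and redraws it otherwise. It multiplies a Fourier character of degree $k$ in $\xi$ by $\rho^k$, and kills the characters involving $\xi'$. Hence $\|y\|^2=Q_0(y^2)$. For $\rho>0$, the operator $\Pi_\rho=(Q_\rho-Q_0)/\rho$ satisfies $\|\Pi_\rho-\Pi\|\le\rho$, and its range consists of functions of $\xi$ alone.

For such functions, consider the convolution
$$
(y*y')(\xi)=\mathbb E_{\xi'}\,y(\xi')\,y'(\xi\xi').
$$
It is obtained from the product kernels $(\xi,\xi')\mapsto(\xi',\xi)$ and $(\xi,\xi')\mapsto(\xi\xi',\xi')$, a pointwise product, and $Q_1$. Convolution multiplies Fourier coefficients. It is therefore the coordinatewise product on $\mathcal H$, and $\|y*y'\|\le\|y\|\,\|y'\|$.

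The expression of Step 2 thus extends to all functions of $\xi$. It is Lipschitz on bounded subsets of $L^2$, uniformly in $T$. Apply it to $\Pi_\rho x$ with $\rho$ small, and truncate the result to $[-1,1]$. We obtain a map $F$ such that
$$
\|F(x)-\Phi(\Pi x)\|\le1/60\qquad\text{for all }x:\Omega\to[-1,1].
$$
If $\|x-F(x)\|\le1/60$, then $a=\Pi x$ satisfies the hypothesis of (5). The kernel $K_1$ is an orthogonal projection that kills $\chi_t$ for $t>T/2$, so $\|x-K_1x\|^2>1/3$. Since $K_0x=x$, we conclude that
$$
\|x-F(x)\|\le1/60\quad\Longrightarrow\quad O(x):=\big[\,3\|x-K_\beta x\|^2\big]=\beta.\tag{6}
$$

**Step 4: the system.** Both $F(x)$ and $O(x)$ are computed from $x$ and $\chi_0$ by a fixed finite sequence of affine combinations, kernels, truncations and pointwise squares. Products reduce to squares by polarization. All intermediate functions have sup norm bounded independently of $T$, and each operation is Lipschitz in $L^2$ on such functions.

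Introduce an unknown for $x$ and for each intermediate function, rescaled to $[0,1]$. Approximate each square within $\zeta$ by a piecewise linear function. Such a function is an affine combination of truncations, each of which gets its own unknown. Remove negative weights by introducing complementary unknowns $1-[X_k]$. Close the system by equating $x$ with the unknown for $F(x)$, and let $X_h$ be the unknown for $O(x)$.

The equations have the form (1). By induction along the computation, in a $\delta$-solution each unknown is within $O(\zeta)+O_\zeta(\delta)$ of the value computed exactly from $x$. Choose $\zeta$ small, then $\delta$ small, and apply (6). ∎

### A.2 Proof of Proposition 2

Take the system and $\delta$ from Proposition 1.

**Random matchings.** Let $V=\Omega\times\{1,\dots,N\}$, where $N$ is such that $NP(\omega,\omega')$ is always an integer for every kernel $P$ in the system. Call $\{\omega\}\times\{1,\dots,N\}$ the fiber of $\omega$, and write $\omega(v)$ for the label of $v$.

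A *$P$-matching* is a uniformly random bijection $\pi:V\to V$ among those sending exactly $NP(\omega,\omega')$ points from fiber $\omega$ to fiber $\omega'$. Such bijections exist because $P$ is doubly stochastic. One can generate $\pi$ by composing a fixed such bijection, on both sides, with independent uniform permutations of the fibers.

For $y:V\to[0,1]$, let $\bar y(\omega)$ be its average on fiber $\omega$. For $d$ independent $P$-matchings, with probability tending to one as $|V|\to\infty$,
$$
\frac1{|V|}\sum_{v}\Big|\sum_{b=1}^d y(\pi_bv)-d\,P\bar y(\omega(v))\Big|\le6\sqrt d
\qquad\text{for all }y:V\to[0,1].\tag{7}
$$
To prove this, fix $y\in\{0,1\}^V$ and $s\in\{-1,1\}^V$, and consider $\sum_{b,v}s(v)y(\pi_bv)$. Its mean is $d\sum_vs(v)P\bar y(\omega(v))$. A transposition in one fiber permutation changes it by at most $2$. Expose the $2d|V|$ values of these permutations one at a time. By Azuma's inequality, the sum exceeds its mean by $6\sqrt d\,|V|$ with probability at most $e^{-9|V|/4}$. A union bound over the $4^{|V|}$ choices of $(y,s)$, followed by convexity in $y$, gives (7).

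**The network.** Choose integers $M$ and $D\ge2$. The gates are the triples $(k,l,v)$ with $0\le k\le h$, $1\le l\le M$ and $v\in V$. The outputs are the gates with $k=h$.

A gate $(0,l,v)$ is positive, has no inputs, and has threshold $-\chi_0(\omega(v))$.

For $k\ge1$, a gate $(k,l,v)$ has threshold $DM(l/M-\theta_k)$. It is positive or negative according to the form of equation (1). For every $e\in E_k$ and every pair $l,l'$, draw $\lceil Dw_e\rceil$ independent $P_e$-matchings. For each of these matchings $\pi$, add all arcs
$$
(j(e),l',\pi v)\to(k,l,v).
$$
Degrees are bounded by a constant $\Delta\ge2$ independent of $T$ and $N$. Take $N=N_0^{T+1}$, where $N_0\ge\Delta$ is a multiple of $4$ and of all denominators in the product kernels. The number of gates is then $e^{\Theta(T)}$.

**The outputs.** Assume that (7) holds for each family of matchings. Given values of the gates, let $X_k(\omega)$ be their average over $l$ and over the fiber of $\omega$. Define $A_k$ by (1). By (7), for $k\ge1$ the average over $v$ of
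$$
\big|I_{k,l,v}/(DM)+\theta_k-A_k(\omega(v))\big|
$$
is $O(D^{-1/2})$.

Suppose that at most an $\varepsilon$-fraction of the gates are incorrect. For all but a fraction $O(M^2D^{-1/2}+M\varepsilon)$ of the points $v$, all $M$ gates $(k,l,v)$ are correct and have this error at most $1/(2M)$. At such a point, a positive gate has value $1$ if $A_k\ge(l+1)/M$, and value $0$ if $A_k\le(l-1)/M$. The average over $l$ is therefore within $2/M$ of $[A_k]$. Negative gates give $1-[A_k]$ in the same way, and correct gates with $k=0$ have value $(1+\chi_0)/2$.

Choose $M$ large, then $D$ large, then $\varepsilon$ small. Averaging over fibers shows that $(X_k)$ is a $\delta$-solution. Since $\beta\in\{0,1\}$, the average of $|x_i-\beta|$ over the outputs equals $\mathbb E|X_h-\beta|$. This is at most $\eta$ by Proposition 1.

**The local limit.** Explore the ball of radius $r\le T/4$ around a uniform gate. This reveals at most $s=\Delta^{r+2}$ matched pairs.

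At each step, the label of the next gate has conditional law within $O(s/N)$ of $P(\omega,\cdot)$ or $P^*(\omega,\cdot)$ in total variation, according to the direction of the arc. The probability of meeting a gate already seen is also $O(s/N)$. The total error is $O(s^2/N)=o(1)$.

So the ball can be coupled with a tree whose shape depends only on the root's pair $(k,l)$, and whose labels form a Markov chain indexed by that tree, with a uniform label at the root. The only part of a label that affects a gate's type is $\xi_0$.

For each allowed kernel and its transpose, and for $t+1\le T/2$, the law of sites $0,\dots,t$ of the new label depends only on sites $0,\dots,t+1$ of the old one. This dependence involves neither $T$ nor $\beta$. Hence sites $0,\dots,r-d$ of the labels at depth $d$, for $0\le d\le r$, form a process whose law is independent of $T$ and $\beta$. The same is therefore true of the visible $r$-ball in the tree.

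Taking $r=\lfloor T/4\rfloor$ gives the total variation condition for twins. For fixed $r$, exploring from two independent roots gives asymptotically independent balls. So the empirical distributions converge in probability to a common limit tree.

Finally, condition on (7). This event has probability tending to one, so both properties are preserved. ∎

### A.3 Proof of Proposition 3

Put $\tau=(q^+)^L$. The terms $o(\cdot)$ refer to $L\to\infty$, with $p^+$ small enough in terms of $L$.

**(a)** Let $v$ be an agent other than a hub. Let $Z$ count its neighbors that are infected in the graph with $v$ removed. Then
$$
b_v=\mathbb E\big[(1-p^-)(1-q^-)^Z-(1-p^+)(1-q^+)^Z\big]\le p^++(q^+-q^-)\,\mathbb EZ.
$$
Consider the tree formed by the cell nearest to $v$, its wires and their leaves. The pendant leaves of $v$ contribute at most $\sigma$ to $\mathbb EZ$. The other neighbors of $v$ are bounded in number, and can be infected in three ways.

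- Infection entering this tree from outside must cross at least $L/3$ edges of a wire. It contributes $o(1)$.
- Sources on the wires contribute $O(1/L)$, by summing a geometric series. Direct losses at non-leaf vertices contribute $o(1)$.
- Within the tree with $v$ removed, the sources at the inlet and at the hub can each reach at most one of these neighbors. They contribute at most $\sigma$ and $1-e^{-q^+\lambda}+o(1)$, respectively.

Thus $\mathbb EZ\le1-e^{-q^+\lambda}+2\sigma+o(1)$ whenever all $\lambda_i=\lambda+o(1)$. Part (a) follows from (3).

**(b)** Suppose that node $i$ has no cycle in its $2$-ball. Let $H_i$ consist of its cell, the neighboring cells, and all wires incident to these cells, with their leaves. This graph is a tree. Infection reaching hub $i$ from outside $H_i$ must cross two wires, so restricting to $H_i$ changes the hub's benefit by $O(\tau^2)$.

Assume first that only hubs invest in $H_i$, and write $u_j$ for the value at hub $j$. We compute in the limit $p^+\to0$. In this limit, a source of intensity $\nu$ fails to infect its vertex with probability $e^{-q^\pm\nu}$, according to the state of the vertex, and direct losses at non-leaf vertices disappear. For fixed $L$ the convergence is uniform, so the error is $o(\tau)$ when $p^+$ is small enough.

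The *message* from a vertex to a neighbor is its probability of infection when that neighbor is removed. On a tree, the infections behind the messages entering a vertex are independent.

A wire vertex transforms a message $y$ into $1-s+sq^+y$, where $s=\exp(-q^+\nu_e/(L+k_e))$. So in either direction, the whole wire acts by
$$
y\longmapsto\alpha_e+\tau w_ey,\qquad \alpha_e=O(1/L).\tag{8}
$$
A neighboring cell $j$ receives only $o(1)$ from its other wires. The message that it sends toward $i$ is therefore
$$
\begin{aligned}
&y^{\rm f}+B(\lambda,z)\,u_j+o(1)&&\text{from its hub, if } j\to i,\\
&y^{\rm b}+(1-z)q^+B(\lambda,0)\,u_j+o(1)&&\text{from its inlet, if } i\to j.
\end{aligned}\tag{9}
$$
Here $y^{\rm f}$ and $y^{\rm b}$ are the corresponding messages of an isolated cell whose hub has intensity $\lambda$ and invests.

Let $\mu_e$ be the message that wire $e$ delivers to cell $i$. The inlet sends to the hub the message
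$$
z'=1-(1-z)\prod_{e\text{ into }i}(1-q^+\mu_e).
$$
The hub's benefit is
$$
e^{-q^-\lambda_i}(1-q^-z')\prod_{e\text{ out of }i}(1-q^-\mu_e)
\;-\;e^{-q^+\lambda_i}(1-q^+z')\prod_{e\text{ out of }i}(1-q^+\mu_e).\tag{10}
$$
At $\lambda_i=\lambda$ and $\mu=0$, this smooth function equals $c$. Its derivative in an incoming $\mu_e$ is $(1-z)q^+\partial_\lambda B(\lambda,0)$. Its derivatives in $\lambda_i$ and in an outgoing $\mu_e$ both equal $\partial_\lambda B(\lambda,z)>0$.

Put
$$
f=(1-z)q^+\,\partial_\lambda B(\lambda,0)\,B(\lambda,z)>0.
$$
Evaluate (10) at the reference messages $\alpha_e+\tau w_ey^{\rm f}$ for incoming arcs and $\alpha_e+\tau w_ey^{\rm b}$ for outgoing arcs. By the intermediate value theorem, there is a $\lambda_i=\lambda+o(1)$ for which the result is $c-f\tau\theta_i$. This choice depends only on the stated data, and we use it at every node.

By (8) and (9), the true messages differ from the reference messages by $O(\tau)$. A first-order expansion of (10) around the reference point gives
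$$
b_i-c=f\tau\Big(\sum_{j\to i}w_{ji}u_j+\kappa\sum_{i\to k}w_{ik}u_k-\theta_i+o(1)\Big).\tag{11}
$$
Fix $L$ and $p^+$ so that the error inside the parentheses is at most $m/8$.

Now let $u$ be an $\varepsilon$-equilibrium. The graphs $H_i$ have bounded size and bounded overlap, and they cover all agents. By Markov's inequality, all but an $O(\sqrt\varepsilon)$-fraction of the nodes have no cycle in their $2$-ball and have total regret at most $\sqrt\varepsilon$ in $H_i$.

Consider such a node. By (a), the probability that some non-hub agent in $H_i$ invests is at most $\sqrt\varepsilon/c'$. So for small $\varepsilon$, (11) holds with error at most $m/4$.

Define $x_j$ by rounding $u_j$ to $0$ or $1$ if it is within $\varepsilon^{1/4}$ of that value, and leaving it unchanged otherwise. For small $\varepsilon$, this changes the sum in (11) by at most $m/4$. If $Y_i\ge\theta_i+m$, then $b_i-c\ge f\tau m/2$. Hence
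$$
u_i\le \frac{2\sqrt\varepsilon}{f\tau m}\le\varepsilon^{1/4},
$$
and $x_i=0$. The other implication in (4) is symmetric. ∎

### A.4 Proof of Theorem 1

Choose $\sigma$ and $\eta_1$ small in terms of $\eta$. Take the networks of Proposition 2 with accuracy $\eta_1$, and let $\Delta$ bound their degrees. Fix $g$ with $1<g<1/\kappa$.

**Amplification.** Replace each gate $i$ by a chain of nodes $i_0\to i_1\to\dots\to i_k$. The arc into $i_l$ has weight $w_l=g^{l-1}/2$. Node $i_0$ has threshold $\theta_i$, and for $l\ge1$ node $i_l$ has threshold $(1+\kappa g)w_l/2$. Let $k$ be the least integer with $gw_k\ge\Delta+1$ that is odd for a posit gate of positive sign and even for one of negative sign. Each original arc $j\to i$ becomes an arc of weight $1$ from the last node of $j$ to $i_0$.

To the last node of every output gate, attach $J$ *terminal* nodes, where $J$ will be large. Their incoming arcs have a common weight $w\le1/J$ that is a power of $q^+$, and their thresholds are $w/2$.

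Apply Proposition 3 with $m=\min(1-\kappa g,\,w)/4$. This defines $G_\beta^{(n)}$.

Each gate, together with its outgoing arcs, has been replaced by a bounded graph determined by its pair $(k,l)$ from A.2 and its threshold. The number of gates of each such type is deterministic and does not depend on $\beta$. A uniform agent is obtained by choosing a gate with a bounded bias depending on its type, and then a vertex of its replacement. Hence the two sequences of graphs are twins. Conditioning on a further event of probability tending to one, we may assume that the hypothesis on cycles in Proposition 3(b) always holds.

**The chains are correct gates.** Let $u$ be an $\varepsilon$-equilibrium, and take the values $x$ from Proposition 3. Give each gate the value of its last node. Suppose that all nodes of its chain satisfy (4).

At $i_0$, the backward term is at most $1/2$. So $I_i\ge\theta_i+1$ forces $x_{i_0}=0$, and $I_i\le\theta_i-1$ forces $x_{i_0}=1$.

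At $i_l$ with $l\ge1$, the backward term lies in $[0,\kappa gw_l]$. If the predecessor has value $1$, then $Y_{i_l}\ge w_l$. If it has value $0$, then $Y_{i_l}\le\kappa gw_l$. By the choice of threshold and of $m$, node $i_l$ inverts either value. The parity of $k$ now shows that the gate is correct.

Take $\delta$ small enough for Proposition 2 to apply. All but a $4\eta_1$-fraction of the outputs then have a value within $1/4$ of $\beta$. By (4), all but a fraction $4\eta_1+O(\delta)$ of the terminal nodes have value $1-\beta$. Thus almost all terminal hubs invest with probability close to one if $\beta=1$, and with probability close to zero if $\beta=0$.

**The social cost.** As $p^+\to0$, the proportions of the different kinds of leaves are given by the intensities of their sources, and the proportion of other vertices vanishes. Per output gate:

- terminal hubs have total intensity $J(\lambda+o(1))$;
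- terminal inlets have total intensity $J\sigma$;
- terminal wires have no sources;
- all remaining sources have total intensity bounded independently of $J$ and $L$.

So the leaves of terminal hubs form a fraction $1-O(\sigma)-O_{\sigma,\eta_1}(1/J)-o(1)$ of all agents.

By Proposition 3(a), the average probability of investing among non-hub agents is $O(\varepsilon)$. Since cells have bounded size, these investments affect the averages below by a quantity that vanishes with $\varepsilon$.

A terminal hub is infected with probability $1-e^{-q^+\lambda}(1-q^+z)+o(1)$ in state $N$. In state $S$ the same formula holds with $q^-$. Each of its leaves has cost $q^+$ times this probability, up to $o(1)$. As $\sigma\to0$, these two costs tend to $C_0$ and $C_1$.

All individual costs lie in $[0,2]$. Choose successively $\sigma$, $\eta_1$, $J$, $\delta$, $L$, $p^+$ and $\varepsilon$. The total error is then at most $\eta$. ∎

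### A.5 Proof of Corollary 1

In our graphs, an infection that reaches a given agent after crossing $k$ wires has probability at most $O((C'\tau)^k)$, in any profile. Here $C'$ does not depend on $L$, so we may take $L$ large enough that $C'\tau<1$. Consequently $p_i^N$ and $p_i^S$ are determined by the graph and the profile within distance $R$ of $i$, up to an error that tends to zero uniformly as $R\to\infty$. The same holds for the regret and the cost of $i$, and it also holds on the limit tree.

Let $a$ be the constant in the definition of twins, and put $a'=a/2$. Take $R=a'\log n$. A rule of radius at most $a'\log n$ then has the same expected average regret on the two graphs, and the same expected social cost, up to $o(1)$.

Put $\zeta=q^+c/10$ and $\varepsilon'=\varepsilon\zeta$. Suppose that along a subsequence, such a rule has expected average regret below $\varepsilon'$ on one of the graphs. By Markov's inequality, on both graphs it produces an $\varepsilon$-equilibrium with probability at least $1-\zeta-o(1)$. Its expected social cost on $G_\beta^{(n)}$ is therefore within $\eta+2\zeta+o(1)$ of $C_\beta$. This gives
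$$
q^+c\le2\eta+4\zeta\le0.9\,q^+c,
$$
a contradiction. The first assertion follows.

Now let $\phi$ be an LMF profile, and let $\phi_r$ be its conditional expectation given the seeded $r$-ball. By martingale convergence, $\phi_r\to\phi$ in $L^1$ at the root. Local limits satisfy the mass transport principle [5], and degrees are bounded. So the expected sum of $|\phi_r-\phi|$ over any fixed ball also tends to zero.

Risks computed within a ball are $1$-Lipschitz in each coordinate of the profile. Together with the uniform truncation above, this shows that $\mathbb ER_o(\phi_r)\to\mathbb ER_o(\phi)$. For fixed $r$, the quantity $\mathbb ER_o(\phi_r)$ is the limit of the expected average regret of $\phi_r$ on the finite graphs. It is therefore at least $\varepsilon'$, which proves the second assertion. ∎

**Remark 3.** The order $\log n$ is optimal. For any fixed $\delta>0$, a rule of radius $O(\log n)$ can, with high probability, partition a graph into clusters of radius $O(\log n)$, cutting each edge with probability at most $\delta$ [17]. Let each cluster compute a Nash equilibrium of its own subgraph. By the truncation bound above, on our graphs the expected average regret can be made arbitrarily small by taking $\delta$ small.

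### A.6 Proof of Proposition 4

When $q^-=q^+$, the law of the open arcs does not depend on the decisions. Let $U_i$ be the set of other agents with an open path to $i$. For a set $A$ of investors, put $p_j=p^-$ if $j\in A$, and $p_j=p^+$ otherwise. Then
$$
b_i(A)=(p^+-p^-)\,\mathbb E\prod_{j\in U_i}(1-p_j).
$$
Define $b_i^R(A)$ in the same way, using only paths of length at most $R$. If this changes $U_i$, the truncated set has at least $R$ elements. Hence $|b_i-b_i^R|\le(1-p^-)^R$. The same bound holds for the probabilities of infection.

The function $b_i^R$ is nondecreasing in $A$. So the sets
$$
A_0=\varnothing,\qquad A_{t+1}=\{i:b_i^R(A_t)>c\}
$$
are increasing, and membership in each is decided by a rule of finite radius. In the profile $A_t$, agents outside $A_{t+1}\setminus A_t$ have regret at most $(1-p^-)^R$. The others have regret at most $1$.

Choose $R$ with $(1-p^-)^R<\varepsilon/2$. On the limit graph, the events $\{o\in A_{t+1}\setminus A_t\}$ are disjoint, so one of them has probability below $\varepsilon/2$. For this $t$, local convergence shows that $A_t$ is an $\varepsilon$-equilibrium with probability tending to one. Its social cost is a uniform limit of averages of local functions, so it converges to a value determined by the limit graph. ∎
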